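\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title[Estimation from completed lifetimes]{Local minimax rates for the division rate of a branching process observed through its completed lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a supercritical Bellman--Harris population with a division rate $B(x)$ of smoothness $\beta$, and we observe the unordered lifetimes of the particles that have divided before a large time $T$. We find the local minimax rate for estimating $B(x)$, for $x$ outside a discrete set. The offspring numbers are bounded, and we work around any division rate that is bounded away from $0$ and $\infty$, has a limit at infinity and has non-degenerate characteristic roots. If the offspring law and the Malthus parameter $\lambda$ are given, the rate is $\exp(-\lambda\frac{\beta}{2\beta+1}T)+\exp(-\gamma T)$, where $\gamma$ is the spectral gap of the population. Slow convergence to equilibrium therefore limits every estimator based on these data, and $\gamma/\lambda$ can be arbitrarily small. If only the offspring law is given, an explicit truncation term has to be added. If neither is given, the rate is $1/T$, although the sample has size of order $e^{\lambda T}$. The lower bounds rest on a domination of the law of the data by a finite-dimensional mixture of Poisson laws.
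\end{abstract}

\maketitle

\section{\textsc{Introduction}}

\subsection{Motivation}

A simple way to measure division times in a growing cell population is to follow a colony until some time $T$ and to list the lifetimes of the cells that have divided. Short lifetimes are over-represented in this list. The classical correction goes back to Powell~\cite{Powell}. It gives a lifetime $y$ the weight $e^{\lambda y}/m$, where $\lambda$ is the exponential growth rate and $m$ is the mean number of children.

Hoffmann and Olivier~\cite{HO} built a nonparametric theory for this correction in the Bellman--Harris model, in which a particle of age $x$ divides at rate $B(x)$. They apply a weighted kernel estimator to the completed lifetimes. For $B$ of smoothness $\beta$ they obtain the rate $\exp(-\lambda\frac{\beta}{2\beta+1}T)$ and prove its optimality, provided a certain mixing rate $\rho_B$ is at least $\lambda$. Their bound deteriorates when $\rho_B<\lambda$, and they suggest that another strategy is then needed \cite[Section~3.3]{HO}. They also observe that the ages of the living particles enter their procedure only through a preliminary estimator of $\lambda$.

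This raises two questions. Could a better use of the completed lifetimes remove the loss caused by slow mixing? And can the living particles be left out altogether? We show that the answer to both is negative in general, and we compute what is lost.

\subsection{Objectives and results}

\subsubsection*{Observation schemes}
Let $\mathring{\mathcal T}_T$ be the set of particles that have divided by time $T$, and let $\zeta_u$ be the lifetime of particle $u$. The data are the point measure
$$Z_T=\sum_{u\in\mathring{\mathcal T}_T}\delta_{\zeta_u}.$$
The lifetimes are exact, but they come with no dates and no genealogy. We study three schemes.
\begin{itemize}
\item[{\bf 1)}] The statistician is given $Z_T$, the offspring law $p$ and the true value of $\lambda$.
\item[{\bf 2)}] The statistician is given $Z_T$ and $p$.
\item[{\bf 3)}] The statistician is given $Z_T$ only.
\end{itemize}
Scheme 1 contains all the inputs of the estimator of~\cite{HO}, with its two preliminary estimators replaced by the true values.

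\subsubsection*{Main results}
We assume bounded offspring numbers. We work in a small neighbourhood of a division rate that is bounded away from $0$ and $\infty$, converges at infinity, and has non-degenerate characteristic roots (Assumption~\ref{ass}). For $x$ outside a discrete set, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax rates in probability for estimating $B(x)$ in the three schemes are
\begin{equation}\label{rates}
r^{(1)}_T=e^{-\lambda\frac{\beta}{2\beta+1}T}+e^{-\gamma T},\qquad
r^{(2)}_T=r^{(1)}_T+\tau_T,\qquad r^{(3)}_T=\frac1T .
\end{equation}
Here $\gamma$ is the spectral gap of the mean population, capped at $\lambda/2$, and $\tau_T$ measures the effect of the lifetimes that are too long to be seen. Both are defined in~\eqref{gammatau}. The upper and lower bounds agree up to constants.

The rate $r_T^{(1)}$ is attained by the weighted kernel estimator, so that no other method does better with the same inputs. Already for binary division and a smooth increasing $B$, the ratio $\gamma/\lambda$ can be as small as one wishes. The term $\tau_T$ matters even around a constant division rate, where it has order $e^{-\lambda T/m}$ if $m>2$ (Proposition~\ref{prop:ex}).

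The reason for these rates is easy to describe. Let $f$ be the lifetime density and $N(t)$ the number of births up to time $t$. The density of observed lifetimes near $y$ is close to $f(y)N(T-y)$. The function $N$ has a random amplitude, and it carries a random oscillation of relative size $e^{-\gamma T}$. If only the product is visible, a change in $N$ can be offset by a smooth change in $f$.

The difficulty is to prove that essentially nothing but this product is visible. The likelihood of $Z_T$ is a sum over all the trees that can be assembled from the observed lifetimes. It cannot be replaced by the likelihood of the whole trajectory, which separates our alternatives. Our main tool is Theorem~\ref{thm:dom}, which bounds the law of $Z_T$ by a constant multiple of a mixture of Poisson laws, up to a small error.

For estimation of division rates in general we refer to the survey of Doumic and Hoffmann~\cite{DH}, and to Boumezoued {\it et al.}~\cite{BHJ} for age-structured models with a large initial population. The oscillations of $N$ are described in great generality by Iksanov, Kolesko and Meiners~\cite{IKM}. Olay\'e {\it et al.}~\cite{Olaye} use them to estimate Gamma lifetimes from population counts. For independent truncated data, the loss of the parametric rate near the edge of the observable range is classical, see Woodroofe~\cite{Woodroofe}, and $\tau_T$ is an effect of the same kind. The lower bound of~\cite{HO} accounts for the first term of $r_T^{(1)}$. We know of no earlier lower bound in this model for the other terms of~\eqref{rates}.

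The proof of Theorem~\ref{thm:dom} draws on several known ideas. A point process with a continuous deterministic compensator is Poisson (Watanabe~\cite{Watanabe}; see Brown~\cite{Brown} for approximate versions). Right-truncated data are naturally read in reversed time (Keiding and Gill~\cite{KG}). Conditioning on a limit variable is an initial enlargement of filtration (Jacod~\cite{Jacod}). The regularity of martingale limits follows from their fixed point equation (Liu~\cite{Liu}, Damek and Mentemeier~\cite{DM}).

\subsubsection*{Organisation of the paper}
Section~\ref{sec:dom} describes the model and states the domination theorem. Section~\ref{sec:stat} gives the estimators, the minimax results and a discussion of their scope. Section~\ref{sec:ex} treats two examples. The proofs are in Section~\ref{sec:proofs}, and three lemmas on the growth of the population are proved in the appendix.

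\section{\textsc{Poisson domination for the completed lifetimes}}\label{sec:dom}

\subsection{The model}
The parameter is $\vartheta=(B,p)$, where $B:[0,\infty)\to(0,\infty)$ is measurable and $p$ is a probability on $\{2,\dots,\bar k\}$ with mean $m$. Put
$$S(y)=\exp\Big(-\int_0^yB\Big),\qquad f=BS,\qquad \widehat f(z)=\int_0^\infty e^{-zy}f(y)\,dy .$$
One particle is born at time $0$. A particle $u$ born at time $b_u$ lives for a time $\zeta_u$ with density $f$, and is then replaced by $\nu_u$ children, where $\nu_u$ has law $p$. All these variables are independent. Thus $\mathring{\mathcal T}_T=\{u:b_u+\zeta_u\le T\}$ and $N(t)=\#\{u:b_u\le t\}$. We write $Z_T(g)=\int g\,dZ_T$ and $|Z_T|=Z_T(1)$.

\subsection{The limiting objects}
The {\it characteristic roots} are the solutions of $m\widehat f(z)=1$. The Malthus parameter $\lambda$ is the positive root. The half-plane $\re z\ge\lambda/2$ contains finitely many roots. We list them as $z_1=\lambda,z_2,\dots,z_d$ by non-increasing real part, with $z_3=\bar z_2$ if $d>1$. For $j\ge2$, the root $z_j$ is not real and $\re z_j<\lambda$.

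\begin{assumption}\label{ass}
The parameter $\vartheta_0=(B_0,p^0)$ has the following properties.
\begin{itemize}
\item[(i)] The law $p^0$ is carried by $\{2,\dots,\bar k-1\}$, we have $0<\inf B_0\le\sup B_0<\infty$, and $B_0(y)$ has a limit $B_\infty$ as $y\to\infty$.
\item[(ii)] The roots $z_1,\dots,z_d$ are simple and none has real part $\lambda/2$.
\item[(iii)] If $d>1$ and $\lambda-\re z_2<B_\infty$, then $\widehat f(z_2-\lambda)\ne1$.
\end{itemize}
\end{assumption}

The integer $\bar k$ is arbitrary, and no lower bound on $\lambda-\re z_2$ is required. Let
$$\Theta=\big\{(B,p):\ \sup_y|B(y)-B_0(y)|\le\varepsilon_0,\ \max_k|p_k-p^0_k|\le\varepsilon_0\big\}.$$
{\it All our results hold for every sufficiently small $\varepsilon_0>0$.} On $\Theta$ we have $\underline b\le B\le\overline b$, with $\underline b=\frac12\inf B_0$ and $\overline b=2\sup B_0$. Every $\vartheta\in\Theta$ has exactly $d$ roots in $\re z\ge\lambda/2$. They are close to those of $\vartheta_0$ and we label them accordingly (see Section~\ref{sec:prelim}).

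Let $x_T$ be the solution of $S(x_T)=e^{-\lambda(T-x_T)}$. It is roughly the longest observed lifetime. Define
\begin{equation}\label{gammatau}
\gamma=\min\Big\{\frac\lambda2,\ \min_{2\le j\le d}(\lambda-\re z_j)\Big\},\qquad
\tau_T^2=\int_0^\infty e^{-\lambda(T-y\wedge x_T)}f(y)\,dy .
\end{equation}
These quantities depend on $\vartheta$. Note that $S(x_T)^2\le\tau_T^2\le S(x_T)$. At $\vartheta_0$ we have
$$\tau_T=\exp\Big(-\lambda T\min\Big\{\frac12,\frac{B_\infty}{\lambda+B_\infty}\Big\}+o(T)\Big).$$

Fix $\kappa<1$ such that $\kappa>\lambda/(\lambda+\underline b)$ at $\vartheta_0$, and hence uniformly on $\Theta$. Let $\mathbb W$ be the set of $w\in\mathbb C^d$ such that $w_k=\bar w_j$ whenever $z_k=\bar z_j$. It is a real Euclidean space of dimension $d$, with Lebesgue measure $dw$. Put
$$\mathcal N_w(t)=\sum_{j=1}^dw_je^{z_jt},\qquad \Lambda_{\vartheta,w}(y)=f(y)\,\mathcal N_w(T-y)\,\one_{\{y\le\kappa T\}},$$
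and $\mathbb K_C=\{w\in\mathbb W:|w|\le C,\ w_1\ge1/C\}$. For $w\in\mathbb K_C$ and large $T$, the function $\Lambda_{\vartheta,w}$ is positive and of order $f(y)e^{\lambda(T-y)}$ on $[0,\kappa T]$. We denote by $\Pi_\Lambda$ the law of a Poisson point measure with intensity $\Lambda(y)dy$.

\subsection{The domination result}

\begin{thm}[Poisson domination]\label{thm:dom}
Suppose that Assumption~\ref{ass} holds. For every $\varepsilon>0$ there exist $C$ and $T_0$ such that, for all $T\ge T_0$, all $\vartheta\in\Theta$ and every measurable set $A$ of point measures,
$$\PP_\vartheta(Z_T\in A)\le\varepsilon+C\int_{\mathbb K_C}\Pi_{\Lambda_{\vartheta,w}}(A)\,dw .$$
\end{thm}

This is a contiguity statement, and it does not assert closeness in total variation. Its use is that $C$ does not depend on $T$. An estimator that rarely succeeds in the Poisson mixture therefore rarely succeeds on the true data.

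\section{\textsc{Statistical estimation}}\label{sec:stat}

\subsection{Construction of the estimators}
Fix $\beta>0$, a compact interval $\mathcal D\subset(0,\infty)$ and a point $x$ in its interior. Let $\|\cdot\|_{\mathcal H^\beta_{\mathcal D}}$ be the H\"older norm of order $\beta$ on $\mathcal D$. We assume that $\|B_0\|_{\mathcal H^\beta_{\mathcal D}}<L$ and we set
$$\Theta^\beta=\big\{\vartheta\in\Theta:\|B\|_{\mathcal H^\beta_{\mathcal D}}\le L\big\}.$$
Let $K$ be bounded and compactly supported, with $\int K=1$ and $\int y^kK(y)dy=0$ for the integers $1\le k\le\beta$. Put $K_h=h^{-1}K(\cdot/h)$ and $\widehat h=\exp(-\lfloor(2\beta+1)^{-1}\log|Z_T|\rfloor)$. The weighted kernel estimator of~\cite{HO}, with values $\mu$ and $\ell$ in place of $m$ and $\lambda$, is
$$\widehat B_T(x;\mu,\ell)=\frac{Z_T\big(e^{\ell\,\cdot}K_{\widehat h}(x-\cdot)\big)}{\mu|Z_T|-Z_T\big(e^{\ell\,\cdot}\one_{[0,x]}\big)} .$$
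Let $\widehat\lambda$ be the solution of $Z_T(e^{\widehat\lambda\,\cdot})=m|Z_T|$, and let
$$\widetilde\lambda=T^{-1}\log|Z_T|,\qquad \widetilde m=|Z_T|^{-1}Z_T\big(e^{\widetilde\lambda\,\cdot}\one_{[0,\sqrt T]}\big).$$
In the three schemes we use, respectively,
$$\widehat B^{(1)}_T=\widehat B_T(x;m,\lambda),\qquad \widehat B^{(2)}_T=\widehat B_T(x;m,\widehat\lambda),\qquad \widehat B^{(3)}_T=\widehat B_T(x;\widetilde m,\widetilde\lambda).$$
An estimator is set to $0$ when its formula is undefined.

\subsection{Upper and lower rates of convergence}

\begin{thm}[Upper bounds]\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. For $i=1,2,3$ and the rates defined in~\eqref{rates},
$$\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{\vartheta\in\Theta^\beta}\PP_\vartheta\big(|\widehat B^{(i)}_T-B(x)|\ge C\,r^{(i)}_T(\vartheta)\big)=0 .$$
\end{thm}

An oscillation has nodes, and we have to exclude them from the lower bound. If $d>1$, put, at the parameter $\vartheta_0$,
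$$\omega=\lambda-z_2,\qquad J(x)=\int_0^xe^{\omega y}S(y)\,dy .$$
If $\gamma<B_\infty$, then $\omega J(\infty)=\widehat f(-\omega)-1\ne0$, and we call $x$ {\it exceptional} when $J(x)/J(\infty)$ is real. If $\gamma\ge B_\infty$, we call $x$ exceptional when $J(x)=0$. If $d=1$, no point is exceptional. For a complex number $c\neq0$, the zeros of the derivative of $x\mapsto\im(cJ(x))$ form an arithmetic progression. By Rolle's theorem, $\mathcal D$ contains finitely many exceptional points.

\begin{thm}[Lower bounds]\label{thm:lower}
Suppose that Assumption~\ref{ass} holds, and let $i\in\{1,2,3\}$. If $i\le2$, suppose that $x$ is not exceptional. Then
$$\lim_{a\to0}\liminf_{T\to\infty}\inf_{\widehat B}\sup_{\vartheta\in\Theta^\beta}\PP_\vartheta\big(|\widehat B-B(x)|\ge a\,r^{(i)}_T(\vartheta)\big)=1 .$$
The infimum is over all measurable functions of $(Z_T,p,\lambda)$ if $i=1$, of $(Z_T,p)$ if $i=2$, and of $Z_T$ if $i=3$.
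\end{thm}

\subsection{Discussion of the results}

\subsubsection*{The spectral gap versus $\rho_B$}
Let $\widetilde\zeta$ have density $me^{-\lambda y}f(y)$ and hazard rate $H_B$. The mixing rate of~\cite{HO} is $\rho_B=\inf H_B$, and we have $\gamma\ge\min\{\rho_B,\lambda/2\}$. Indeed, suppose that a root $z\ne\lambda$ has $\re z>\lambda-\rho_B$. Then $y\mapsto\E[e^{(\lambda-z)(\widetilde\zeta-y)}\,|\,\widetilde\zeta>y]$ is a bounded eigenfunction, with eigenvalue $z-\lambda$, of the generator $g\mapsto g'+H_B(g(0)-g)$. This contradicts the convergence of the associated semigroup at speed $e^{-\rho_Bt}$ \cite[Proposition~12]{HO}.

The exponent in \cite[Theorem~7]{HO} is
$$\min\{\lambda,2\rho_B\}\,\frac{\beta-\frac12(\lambda/\rho_B-1)_+}{2\beta+1}.$$
It is therefore strictly smaller than the exponent of $r_T^{(1)}$ whenever $\rho_B<\lambda$. Under our assumptions, the usual nonparametric rate holds in Scheme 1 exactly when $\gamma\ge\lambda\beta/(2\beta+1)$. Beyond this threshold, additional smoothness brings no gain.

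\subsubsection*{Information outside $Z_T$}
Theorem~\ref{thm:lower} does not apply to procedures that use the ages of the living particles. Examples are the smoothed Nelson--Aalen estimator~\cite{RH} and the estimator of $\lambda$ in~\cite{HO}, which involves their mean age. The theorem shows that some information of this kind is needed to go below $e^{-\gamma T}$, and that the exact values of $m$ and $\lambda$ cannot replace it.

\subsubsection*{Cases left open}
We do not treat unbounded offspring numbers, or parameters for which (ii) or (iii) of Assumption~\ref{ass} fails. At exceptional points we do not determine the rate in Schemes 1 and 2.

\section{\textsc{Two examples}}\label{sec:ex}

\begin{prop}\label{prop:ex}
{\rm (i)} A constant rate $B_0$, with any $p^0$ on $\{2,\dots,\bar k-1\}$, satisfies Assumption~\ref{ass} with $d=1$. At this parameter, $r^{(2)}_T$ has order
$$\exp\Big(-\lambda T\min\Big\{\frac\beta{2\beta+1},\frac1m\Big\}\Big).$$

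{\rm (ii)} Let $p^0_2=1$, and let $B^{[k]}$ be the hazard rate of the Gamma law with unit scale and integer shape $k\ge58$. For all small $b>0$, the smooth increasing rate $B_0=b+B^{[k]}$ satisfies Assumption~\ref{ass} with $d>1$, and
$$\lim_{b\to0}\frac\gamma\lambda=\frac{1-\cos(2\pi/k)}{1-2^{-1/k}} .$$
This limit is equivalent to $2\pi^2/(k\log2)$ as $k\to\infty$.
\end{prop}

Write $n=e^{\lambda T}$ for the order of the sample size. In (i) the mixing condition of~\cite{HO} holds, and their estimator has rate $n^{-\beta/(2\beta+1)}$ for $\beta>1$, say. If $m>2+1/\beta$, dropping the living particles lowers the best local rate to $n^{-1/m}$.

The threshold $k\ge58$ in (ii) is the one found in~\cite{Olaye}. For $k=100$, which is a coefficient of variation of $10\%$, the limit is about $0.29$. Near this model, no estimator in Scheme 1 has a rate better than about $n^{-0.29}$ at a non-exceptional point, whatever $\beta$ is. Larger values of $k$ give arbitrarily small powers of $n$.

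\section{\textsc{Proofs}}\label{sec:proofs}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $T$ or on $\vartheta\in\Theta$. They may depend on the tolerance $\varepsilon$ when one has been fixed. The symbol $O_\PP$ is also uniform in $\vartheta$, and $T$ is always large. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$. For martingale differences $d_i$ and $q\ge2$, we use the inequalities of Burkholder and Rosenthal \cite[Theorems~2.10 and~2.12]{HH} in the form
\begin{gather}
\Big\|\sum d_i\Big\|_q^2\lesssim\Big\|\sum d_i^2\Big\|_{q/2}\le\sum\|d_i\|_q^2,\label{burk}\\
\E\Big(\sum d_i\Big)^4\lesssim\E\Big(\sum\E[d_i^2\,|\,\text{past}]\Big)^2+\sum\E d_i^4 .\label{ros}
\end{gather}

\subsection{Preliminaries}\label{sec:prelim}

\subsubsection*{The roots}
As $\vartheta\to\vartheta_0$ we have $f\to f_0$ in $L^1$. Hence $\widehat f\to\widehat f_0$ uniformly on $\re z\ge0$, and $\widehat f_0$ vanishes at infinity in this half-plane. Rouch\'e's theorem gives $\sigma\in(0,\lambda/4)$ such that, for small $\varepsilon_0$, every $\vartheta\in\Theta$ has exactly $d$ roots in $\re z\ge\lambda/2-\sigma$. They are simple, they are close to those of $\vartheta_0$, and $\re z_j\ge\lambda/2+\sigma$. Moreover $|1-m\widehat f|\gtrsim1$ on the line $\re z=\lambda/2-\sigma$. Put $c_j=-1/(mz_j\widehat f\,'(z_j))\ne0$.

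\subsubsection*{Birth order}
Number the particles $1,2,\dots$ in order of birth, with a fixed rule for ties. The pairs $(\zeta_i,\nu_i)$ are independent and identically distributed. Let $\mathcal G_i$ be the $\sigma$-field generated by the first $i$ pairs. Then $b_i$ is $\mathcal G_{i-1}$-measurable and $N(t)$ is a stopping time.

Let $\mathcal Q_i$ be the set of children of $1,\dots,i$ that are not among $1,\dots,i$, and let $\mathcal Q_0=\{1\}$. We have $i\le|\mathcal Q_{i-1}|\le\bar ki$. The members of $\mathcal Q_{i-1}$ are born at or after $b_i$, and given $\mathcal G_{i-1}$ they start independent copies of the process. Define $W\in\mathbb W$ by
$$W_j=\lim_{i\to\infty}c_j\sum_{u\in\mathcal Q_i}e^{-z_jb_u}=c_j+c_j\sum_ue^{-z_jb_u}\big(\nu_ue^{-z_j\zeta_u}-1\big).$$
The terms of the series are orthogonal, and generation $n$ contributes $O((m\widehat f(\lambda+2\sigma))^n)$ to its variance. So $\|W\|_2\lesssim1$, and the law of $W$ is weakly continuous in $\vartheta$. With $D_t=\operatorname{diag}(e^{-z_jt})$, rearranging the series gives
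\begin{equation}\label{branch}
W=\sum_{u\in\mathcal Q_i}D_{b_u}W^{(u)},
\end{equation}
where, given $\mathcal G_i$, the $W^{(u)}$ are independent copies of $W$. For $t\ge0$ we have $e^{-\lambda t}|w|\le|D_tw|\le|w|$, and the same bounds hold for the adjoint $D_t^*$. Also $\det D_t=e^{-\varsigma t}$, with $\varsigma=\sum_j\re z_j$.

The next three lemmas are proved in the appendix. The first is a uniform moment version of the expansion in~\cite{IKM}.

\begin{lem}\label{lem:mom}
For $t\ge0$ and $e^{-\lambda t}\le\ell\le1$,
$$\|N(t)\|_4\lesssim e^{\lambda t},\qquad\|N(t)-\mathcal N_W(t)\|_4\lesssim e^{\lambda t/2},\qquad\|N(t+\ell)-N(t)\|_4\lesssim\ell e^{\lambda t}.$$
\end{lem}

\begin{lem}\label{lem:fourier}
There is $a_0>0$ such that $|\E e^{\mathrm i\langle\xi,W\rangle}|\le(1+|\xi|^2)^{-a_0}$ for all $\xi\in\mathbb W$ and $\vartheta\in\Theta$.
\end{lem}

\begin{lem}\label{lem:good}
For every $\varepsilon>0$ there is $C$ such that, for all $\vartheta\in\Theta$ and large $T$, the following hold together with probability at least $1-\varepsilon$:
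\begin{itemize}
\item[(i)] $W\in\mathbb K_C$, and $|\lambda b_i-\log i|\le C$ for all $i\ge1$;
\item[(ii)] $N(t+\ell)-N(t)\ge\ell e^{\lambda t}/C$ whenever $(1-\kappa)T-1\le t\le T$ and $e^{-3\lambda t/4}\le\ell\le1$.
\end{itemize}
\end{lem}

\subsubsection*{Conditioning on $W$}
Let $\mathcal F_i=\mathcal G_i\vee\sigma(W)$. The next lemma says that knowing $W$ changes the density of the $i$th lifetime by a relative amount of about $i^{-1/2}$, uniformly in the age.

\begin{lem}\label{lem:cond}
For every $\varepsilon>0$ there are $C$ and $i_0$ with the following property. For all $\vartheta\in\Theta$ and $T$, there are $\mathcal F_{i-1}$-measurable variables $\chi_i\in\{0,1\}$, equal to $0$ for $i<i_0$, such that $\PP(\chi_i=1\text{ for all }i\ge i_0)\ge1-\varepsilon$. On $\{\chi_i=1\}$ we have $|\lambda b_i-\log i|\le C$, and $\zeta_i$ has conditional density $(1+\eta_i)f$ given $\mathcal F_{i-1}$, with
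\begin{equation}\label{eta}
\sup_y|\eta_i(y)|\le\min\Big\{\frac12,\ C\,\frac{(1+|\log i-\lambda T|)^{d+2}}{\sqrt i}\Big\}.
\end{equation}
Moreover, on an event $\Omega_{i_0}\in\mathcal G_{i_0-1}$ that contains $\{\chi_{i_0}=1\}$, the conditional law of $W$ given $\mathcal G_{i_0-1}$ has a density bounded by $C$.
\end{lem}

\begin{proof}
{\it Step 1.} Choose $y_0$ with $\bar ke^{-\underline by_0}\le1/8$. Let $\Omega_i\in\mathcal G_{i-1}$ be the event that $|\lambda b_j-\log j|\le C$ for all $j\le i$ and that at least $i/2$ members of $\mathcal Q_{i-1}\setminus\{i\}$ are born in $[b_i,b_i+y_0]$. At most $\bar k\,\#\{j<i:\zeta_j>y_0\}$ members are born later. By Lemma~\ref{lem:good}(i) and Hoeffding's inequality, we can choose $C$ and $i_1$ such that all the $\Omega_i$ with $i\ge i_1$ occur with probability at least $1-\varepsilon/2$.

By~\eqref{branch} we have $W=D_{b_i}(V_i+W^{(i)})$, where $V_i$ collects the other members of $\mathcal Q_{i-1}$. On $\Omega_i$, Lemma~\ref{lem:fourier} bounds the conditional characteristic function of $V_i$ by $(1+e^{-2\lambda y_0}|\xi|^2)^{-a_0i/2}$. If $i_1$ is large, Fourier inversion shows that $V_i$ has a conditional density that is $O(i^{-d/2})$ and whose gradient is $O(i^{-(d+1)/2})$.

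Given $\mathcal G_{i-1}$, the pair $(\zeta_i,W^{(i)})$ is independent of $V_i$, and $\E[|W^{(i)}|\,|\,\zeta_i=y]\le m\E|W|$. Let $\pi_i(w)$ be the density of $W$ given $\mathcal G_{i-1}$, and let $\pi_i(w|y)$ be its density given also $\zeta_i=y$. On $\Omega_i$ we obtain
$$\pi_i(w)\lesssim e^{\varsigma b_i}i^{-d/2},\qquad|\pi_i(w|y)-\pi_i(w)|\lesssim e^{\varsigma b_i}i^{-(d+1)/2}.$$
By Bayes' formula, $\eta_i(y)=\pi_i(W|y)/\pi_i(W)-1$. It remains to bound $\pi_i(W)$ from below.

\step{Step 2.} Fix $n=2^l$ and $s>0$. For $w\in\mathbb W$, call $i$ {\it bad for $w$} if $i\ge i_1$, $\Omega_i$ occurs and $\pi_i(w)<se^{\varsigma b_i}i^{-d/2}$. Let $E_i(w)\in\mathcal G_{i-1}$ be the event that $i$ is the first index in $[n,2n)$ that is bad for $w$. Consider the $\mathcal G_{n-1}$-measurable ellipsoid
$$\mathcal E=\big\{w:\ |D_{b_n}^{-1}(w-\E[W|\mathcal G_{n-1}])|\le R\sqrt n\big\}.$$
Its volume is of order $R^dn^{d/2}e^{-\varsigma b_n}$. By~\eqref{branch} and Chebyshev's inequality, $\PP(W\notin\mathcal E)\lesssim R^{-2}$. Since $b_i-b_n\lesssim1$ on $\Omega_i$ for $n\le i<2n$,
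$$\sum_i\PP\big(E_i(W),\,W\in\mathcal E\big)=\E\int_{\mathcal E}\sum_i\one_{E_i(w)}\pi_i(w)\,dw\lesssim sR^d .$$
Take $R=s^{-1/(d+2)}$. The probability that $[n,2n)$ contains an index bad for $W$ is then $O(s^{2/(d+2)})$.

We apply this with $s=s_0(1+\min\{l,|l-\lambda T/\log2|\})^{-(d+2)}$ and sum over $l$. For small $s_0$, with probability at least $1-\varepsilon$, every $i\ge i_1$ is such that $\Omega_i$ occurs and
$$\sup_y|\eta_i(y)|\le C'\big(1+\min\{\log i,|\log i-\lambda T|\}\big)^{d+2}i^{-1/2}.$$
Choose $i_0\ge i_1$ such that $C'(1+\log i)^{d+2}i^{-1/2}\le1/2$ for $i\ge i_0$. For $i\ge i_0$, let $\chi_i$ be the indicator that $\Omega_i$ occurs and that the last display holds. Enlarging $C$ gives all the assertions.
\end{proof}

\subsubsection*{Comparison with a Poisson law}
The following lemma does not involve the branching structure. It gives a domination as soon as a small predictable change of the reverse hazard rates makes their total exposure almost deterministic.

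\begin{lem}\label{lem:poisson}
Let $X_1,\dots,X_I\ge0$ be adapted to a filtration $(\mathcal F_i)_{0\le i\le I}$, with
$$\PP(X_i\le y\,|\,\mathcal F_{i-1})=\exp\Big(-\int_y^\infty\alpha_i\Big),\qquad y\ge0,$$
where $\alpha_i\ge0$ is integrable. Let $v_i$ be $\mathcal F_{i-1}$-measurable functions with values in $[-\frac12,\frac12]$. Put
$$Z=\sum_{i:X_i>0}\delta_{X_i},\qquad\mathcal C(y)=\sum_i(1+v_i(y))\alpha_i(y)\one_{\{X_i\le y\}},\qquad H=\sum_i\int_{X_i}^\infty v_i^2\alpha_i .$$
Let the integrable function $R\ge0$ and the set $A$ be $\mathcal F_0$-measurable. For all $C_1,C_2,\varepsilon>0$,
\begin{multline*}
\PP\Big(Z\in A,\ H\le C_1,\ \int(R-\mathcal C)_+\le C_2,\ \int(\mathcal C-R)_+\le\varepsilon\ \Big|\ \mathcal F_0\Big)\\
\le2e^{3C_1+C_2}\,\Pi_R(A)+e^{-C_1}+15\varepsilon .
\end{multline*}
\end{lem}

\begin{proof}
We argue conditionally on $\mathcal F_0$. For bounded predictable functions $\phi_i\ge0$, with the convention $\phi_i(0)=1$, let
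$$\mathcal L(\phi)=\prod_i\phi_i(X_i)\exp\Big(-\int_{X_i}^\infty(\phi_i-1)\alpha_i\Big).$$
This is the likelihood ratio that replaces each $\alpha_i$ by $\phi_i\alpha_i$, so it has mean $1$.

Starting from $R_0=R$, define
$$a_i=\min\{(1+v_i)\alpha_i,R_{i-1}\},\qquad R_i=R_{i-1}-a_i\one_{[X_i,\infty)} .$$
Write $a_i=\psi_i(1+v_i)\alpha_i$ with $0\le\psi_i\le1$ and $\psi_i(0)=1$. Then
\begin{equation}\label{budget}
R_I=(R-\mathcal C)_+,\qquad\sum_i\int_{X_i}^\infty(1-\psi_i)(1+v_i)\alpha_i=\int(\mathcal C-R)_+ .
\end{equation}
Let $\mathbb Q$ have density $\mathcal L(\psi(1+v))$. Under $\mathbb Q$ and given $\mathcal F_{i-1}$, the variable $X_i$ is distributed as the largest point of a Poisson measure with intensity $a_i$, taken as $0$ if there is no point. Given this point, the other points are Poisson with intensity $a_i\one_{(0,X_i)}$. So the point $X_i$, together with a Poisson measure of intensity $R_i$, forms a Poisson measure of intensity $R_{i-1}$. By induction, $Z$ together with a Poisson measure of intensity $R_I$ has law $\Pi_R$ under $\mathbb Q$. Keeping only the event that the added measure is empty, we get
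\begin{equation}\label{kraft}
\Pi_R(A)\ge\E\Big[\one_{\{Z\in A\}}\,\mathcal L(\psi(1+v))\,e^{-\int(R-\mathcal C)_+}\Big].
\end{equation}

Put $\Gamma=\sum_i(1-\psi_i(X_i))$. We have $\mathcal L(\psi(1+v))\ge(1-\Gamma)\mathcal L(1+v)$, and we bound the two factors in turn.

First, $\mathcal L(1+v)\mathcal L(1/(1+v))\ge e^{-2H}$. By Markov's inequality, $\mathcal L(1+v)\ge e^{-3C_1}$ on $\{H\le C_1\}$, outside an event of probability at most $e^{-C_1}$.

Next, if $\int(\mathcal C-R)_+\le\varepsilon$, then~\eqref{budget} gives $\mathcal L(1+(1-\psi)/\varepsilon)\ge e^{-2}\Gamma/\varepsilon$. In this case $\Gamma\le1/2$, outside an event of probability at most $2e^2\varepsilon\le15\varepsilon$. Inserting these two bounds in~\eqref{kraft} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}
Fix $\varepsilon>0$ and take $C$, $i_0$, $\chi_i$ and $\eta_i$ from Lemmas~\ref{lem:good} and~\ref{lem:cond}. Set $\eta_i=0$ when $\chi_i=0$.

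\step{Step 1. The reverse hazard rates.} Put
$$s_i=\min\{T-b_i,\kappa T\},\qquad X_i=\chi_i\zeta_i\one_{\{\zeta_i\le s_i\}},\qquad G_i(y)=\PP(X_i\le y\,|\,\mathcal F_{i-1}).$$
The $X_i$ vanish for $i>e^{\lambda T+C}$. They fit Lemma~\ref{lem:poisson}, with initial $\sigma$-field $\mathcal F_{i_0-1}$ and with $\alpha_i=\chi_i(1+\eta_i)f\one_{[0,s_i]}/G_i$. For $0<y\le\kappa T$,
\begin{equation}\label{expo}
\alpha_i(y)\one_{\{X_i\le y\}}=f(y)\one_{\{b_i\le T-y\}}\big(\chi_i+\eta_i(y)+e_i(y)\big),
\end{equation}
where
$$e_i(y)=\chi_i(1+\eta_i(y))\Big(\frac{\one_{\{X_i\le y\}}}{G_i(y)}-1\Big)$$
is a martingale difference for $(\mathcal F_i)$. If $\chi_i=1$ and $y\le s_i$, then $|\eta_i|\le1/2$ gives
\begin{equation}\label{G}
G_i(y)\ge\tfrac12\big(1-S(y)+S(s_i)\big),\qquad1-G_i(y)\lesssim s_i-y .
\end{equation}

Let $\Omega^\star$ be the event on which the conclusions of Lemma~\ref{lem:good} hold, $\chi_i=1$ for all $i\ge i_0$, the particles $i<i_0$ divide before $T$, and $Z_T$ has no point above $\kappa T$. The mean number of such points is at most $\E N((1-\kappa)T)\,S(\kappa T)$, which tends to $0$ by the choice of $\kappa$. So $\PP(\Omega^\star)\ge1-3\varepsilon$. On $\Omega^\star$ we have $Z_T=Z+\sum_{i<i_0}\delta_{\zeta_i}$, with $Z$ as in Lemma~\ref{lem:poisson}.

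\step{Step 2. Predicting the exposure.} Fix $y\in(0,\kappa T]$ and omit it from the notation. Put
$$s=T-y,\qquad n=e^{\lambda s},\qquad t_k=s-2^{-k},\qquad k^\star=\lfloor\log_2\sqrt n\rfloor .$$
In view of~\eqref{expo}, we want to predict $Y=N(s)+\sum_{b_i\le s}(\eta_i+e_i)$. We use $Y_{-1}=\mathcal N_W(s)$ and
$$Y_k=\E[N(s)\,|\,\mathcal G_{N(t_k)}]+\sum_{b_i\le t_k}(\eta_i+e_i),\qquad0\le k\le k^\star .$$
Choose $\upsilon\in(0,1)$ such that $2\upsilon\overline b\le\lambda$ on $\Theta$. Put $q=2+\upsilon$ and
$$\varpi(y)=(1+y)^{d+2}+y^{-(1-\upsilon^2)/q},$$
so that $\int\varpi^qf\lesssim1$. We claim that, uniformly in $y$,
\begin{equation}\label{pred}
\|Y-Y_k\|_q\lesssim\varpi\,2^{-k}\sqrt n,\qquad-1\le k\le k^\star .
\end{equation}

Let first $k\ge0$, and put $N_k=N(s)-N(t_k)$. Lemma~\ref{lem:mom} gives $\|N_k\|_4\lesssim2^{-k}n$. Given $\mathcal G_{N(t_k)}$, the variable $N(s)-\E[N(s)|\mathcal G_{N(t_k)}]$ is a sum of at most $N_k$ independent centred terms, one for each member of $\mathcal Q_{N(t_k)}$ born by time $s$. Each term counts descendants over a time at most $2^{-k}$, so its second and fourth moments are $O(2^{-k})$.

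If $t_k<b_i\le s$, then $0\le s_i-y\le2^{-k}$, and~\eqref{G} gives $G_i\gtrsim1$ and $1-G_i\lesssim2^{-k}$. So the conditional second and fourth moments of $e_i$ are also $O(2^{-k})$. By~\eqref{ros} and $4^{-k}n\ge1$, the centred count and the sum of these $e_i$ both have $L^4$ norm $O(2^{-k}\sqrt n)$. For the same indices, \eqref{eta} gives $|\eta_i|\lesssim\varpi/\sqrt n$. This proves~\eqref{pred} for $k\ge0$.

Let now $k=-1$. Lemma~\ref{lem:mom} bounds $N(s)-\mathcal N_W(s)$. Only indices $i\lesssim n$ contribute to the two sums, and~\eqref{eta} gives $\sum_{b_i\le s}|\eta_i|\lesssim\varpi\sqrt n$. If $\chi_i=1$ and $b_i\le s$, then
$$G_i\gtrsim(y\wedge1)^{1-\upsilon}(i/n)^{1/2}.$$
This is clear from~\eqref{G} if $y\ge1$. If $y<1$, it follows from
$$G_i\gtrsim y+e^{-\overline b(T-b_i)}\ge y^{1-\upsilon}e^{-\lambda(T-b_i)/2}.$$
Since $\E[|e_i|^q|\mathcal F_{i-1}]\lesssim\chi_iG_i^{1-q}$, we get $\|e_i\one_{\{b_i\le s\}}\|_q^2\lesssim\varpi^2(n/i)^{(q-1)/q}$. The sum over $i\lesssim n$ is $O(\varpi^2n)$, and~\eqref{burk} completes the proof of~\eqref{pred}.

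\step{Step 3. Correcting the exposure.} Each time the prediction changes, we spread the opposite change over the next particles to be born. For $0\le k\le k^\star$, put
$$\Delta_k=Y_{k-1}-Y_k,\qquad n_k=\big\lceil2^{-k-1}e^{\lambda(s-1)}/C\big\rceil .$$
Let $I_k$ consist of the first $n_k$ particles born in $(t_k,t_{k+1}]$, or of all of them if there are fewer. On $\Omega^\star$ we have $|I_k|=n_k$, by Lemma~\ref{lem:good}(ii). Let $\bar v_k$ be the point of $[-\frac12,\frac12]$ closest to $\Delta_k/n_k$. Set $v_i=\bar v_k$ for $i\in I_k$, and $v_i=0$ if $i$ lies in no $I_k$. Since $\{b_i>t_k\}=\{N(t_k)\le i-1\}$, the function $y\mapsto v_i(y)$ is $\mathcal F_{i-1}$-measurable.

By~\eqref{pred},
\begin{equation}\label{cost}
\|\Delta_k^2/n_k\|_{q/2}\lesssim\varpi^22^{-k}.
\end{equation}
As $\sum_iv_i^2\le\sum_k\Delta_k^2/n_k$ and $\alpha_iG_i\le\frac32f$, it follows that $\E H\lesssim\int\varpi^2f\lesssim1$.

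The $\Delta_k$ add up to $Y_{-1}-Y_{k^\star}$. On $\Omega^\star$, \eqref{expo} therefore gives $\mathcal C(y)=f(y)(\mathcal N_W(T-y)+\Xi(y))$, where
$$\Xi=1-i_0+(Y-Y_{k^\star})+\sum_k(n_k\bar v_k-\Delta_k)+\sum_iv_i\eta_i+\sum_iv_ie_i .$$
We bound the terms of $\Xi$ on the whole probability space. By~\eqref{pred}, $\|Y-Y_{k^\star}\|_q\lesssim\varpi$. For the other terms,
$$|n_k\bar v_k-\Delta_k|\le\frac{2\Delta_k^2}{n_k},\qquad\sum_i|v_i\eta_i|\lesssim\frac\varpi{\sqrt n}\sum_k|\Delta_k|,\qquad\Big\|\sum_iv_ie_i\Big\|_2^2\lesssim\E\sum_iv_i^2 .$$
With~\eqref{pred} and~\eqref{cost}, this gives $\|\Xi\|_{q/2}\lesssim\varpi^2$. Hence
\begin{equation}\label{Xi}
\E\int_0^{\kappa T}|\Xi|^{q/2}f\lesssim1 .
\end{equation}

\step{Step 4. Conclusion.} Take $R=(\Lambda_{\vartheta,W}+Mf\one_{[0,\kappa T]})_+$, with a constant $M>0$. On $\Omega^\star$,
$$\int(\mathcal C-R)_+\le M^{1-q/2}\int_0^{\kappa T}|\Xi|^{q/2}f,\qquad\int(R-\mathcal C)_+\le M+\int_0^{\kappa T}|\Xi|f .$$
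Choose $C_1$ such that $e^{-C_1}+\PP(H>C_1)\le\varepsilon$. By~\eqref{Xi} and $q>2$, we can then choose $M$, and afterwards $C_2$, such that the two right-hand sides are at most $\varepsilon$ and $C_2$ with probability at least $1-\varepsilon$. Lemma~\ref{lem:poisson} yields
$$\PP(Z_T\in A)\le20\varepsilon+2e^{3C_1+C_2}\,\E\Big[\one_{\Omega_{i_0}}\one_{\{W\in\mathbb K_C\}}\Pi_R\Big(\Big\{\mu:\mu+\sum_{i<i_0}\delta_{\zeta_i}\in A\Big\}\Big)\Big].$$
By the last assertion of Lemma~\ref{lem:cond}, the expectation is at most $C\int_{\mathbb K_C}\widetilde\Pi_w(A)dw$. Here $\widetilde\Pi_w$ is obtained from $\Pi_{\Lambda_{\vartheta,w}}$ by adding, independently, $i_0-1$ points with density $f$ and a Poisson measure with intensity $Mf\one_{[0,\kappa T]}$.

Adding one point with density $g$ to a Poisson measure with intensity $\Lambda$ multiplies its law by the density $\mu\mapsto\mu(g/\Lambda)$, whose variance is $\int g^2/\Lambda$. We have $S(\kappa T)\to0$ and $\int_0^{\kappa T}f^2/\Lambda_{\vartheta,w}\lesssim e^{-\lambda(1-\kappa)T}$. So $\widetilde\Pi_w-\Pi_{\Lambda_{\vartheta,w}}$ tends to $0$ in total variation, uniformly in $\vartheta$ and $w$. Renaming $\varepsilon$ and $C$ completes the proof.\qed

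\subsection{Proof of Theorem~\ref{thm:upper}}

\step{Step 1.} Let $g$ be deterministic and bounded. In the filtration $(\mathcal G_i)$, the sum $Z_T(ge^{\lambda\cdot})$ has compensator $\int_0^Tg(y)e^{\lambda y}f(y)N(T-y)dy$. The difference has variance at most $\int_0^Tg(y)^2e^{2\lambda y}f(y)\E N(T-y)dy$. Lemma~\ref{lem:mom} gives $\|e^{-\lambda t}N(t)-W_1\|_2\lesssim e^{-\gamma t}$. Hence
$$\Big\|e^{-\lambda T}Z_T(ge^{\lambda\cdot})-W_1\int_0^Tgf\Big\|_2\lesssim\mathcal R(g),$$
where
$$\mathcal R(g)=\Big(\int_0^Tg(y)^2e^{-\lambda(T-y)}f(y)dy\Big)^{1/2}+\int_0^T|g(y)|e^{-\gamma(T-y)}f(y)dy .$$
The choice $g=e^{-\lambda\cdot}$ gives $me^{-\lambda T}|Z_T|=W_1+O_\PP(e^{-\gamma T})$. By Lemma~\ref{lem:good}(i), we deduce that $\log|Z_T|=\lambda T+O_\PP(1)$ and that, uniformly in $g$,
\begin{equation}\label{emp}
\frac{Z_T(ge^{\lambda\cdot})}{m|Z_T|}=\int_0^Tgf+O_\PP(\mathcal R(g)).
\end{equation}

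\step{Step 2. Scheme 1.} With probability as close to $1$ as we wish, $\widehat h$ is one of a bounded number of deterministic values $h\asymp e^{-\lambda T/(2\beta+1)}$. For these values, $\mathcal R(K_h(x-\cdot))\lesssim r_T^{(1)}$. The H\"older norm of $f$ is bounded on $\Theta^\beta$, so Taylor's formula gives $\int K_h(x-y)f(y)dy=f(x)+O(h^\beta)$.

We apply~\eqref{emp} to $K_h(x-\cdot)$, to its absolute value and to $\one_{[0,x]}$. These functions are supported in a fixed compact set, on which $e^{\ell y}$ is locally Lipschitz in $\ell$, and $S(x)\gtrsim1$. For any uniformly consistent estimators $\mu$ and $\ell$ of $m$ and $\lambda$, we obtain
\begin{equation}\label{plug}
\widehat B_T(x;\mu,\ell)-B(x)=O_\PP\big(r_T^{(1)}+|\mu-m|+|\ell-\lambda|\big).
\end{equation}
This settles Scheme 1.

\step{Step 3. Scheme 2.} We first check that
\begin{equation}\label{tail}
\int_0^Te^{-\gamma(T-y)}f(y)dy\lesssim e^{-\gamma T}+\tau_T .
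\end{equation}
We have $|B-B_\infty|\le2\varepsilon_0$ beyond a fixed age. If $\gamma\le B_\infty-3\varepsilon_0$, the integral is $O(e^{-\gamma T})$. Otherwise it is $O(e^{-(B_\infty-3\varepsilon_0)T})$. This is $O(\tau_T)$ for small $\varepsilon_0$, because $\tau_T\ge S(x_T)\ge S(\kappa T)\gtrsim e^{-(B_\infty+2\varepsilon_0)\kappa T}$.

For fixed $t>0$, the probability that $Z_T$ has a point above $x_T+t$ is at most $\E N(T-x_T-t)\,S(x_T)\lesssim e^{-\lambda t}$. We apply~\eqref{emp} to $g=\one_{[0,x_T+t]}$. The first term of $\mathcal R(g)$ is at most $e^{\lambda t/2}\tau_T$, and $1-\int gf\le\tau_T$. With~\eqref{tail}, this shows that
$$\frac{Z_T(e^{\lambda\cdot})}{m|Z_T|}=1+O_\PP(e^{-\gamma T}+\tau_T).$$
For $\ell\ge0$, the derivative of $\ell\mapsto Z_T(e^{\ell\cdot})/|Z_T|$ is at least $Z_T([1,2])/|Z_T|$, which is bounded below in probability by~\eqref{emp}. So $\widehat\lambda-\lambda=O_\PP(e^{-\gamma T}+\tau_T)$, and~\eqref{plug} applies.

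\step{Step 4. Scheme 3.} By Step 1, $\widetilde\lambda-\lambda=O_\PP(1/T)$. With probability tending to $1$, we thus have $|e^{\widetilde\lambda y}-e^{\lambda y}|\le2|\widetilde\lambda-\lambda|ye^{\lambda y}$ on $[0,\sqrt T]$. We apply~\eqref{emp} to $\one_{[0,\sqrt T]}(y)$ and to $y\one_{[0,\sqrt T]}(y)$. Since $S(\sqrt T)=o(1/T)$, we get $\widetilde m-m=O_\PP(1/T)$, and we conclude by~\eqref{plug}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof, $\lambda$, $m$, $z_j$, $\gamma$, $x_T$ and $\tau_T$ refer to $\vartheta_0$ unless an argument or index says otherwise. For each term $r_T$ of the rate $r^{(i)}_T(\vartheta_0)$, we construct a prior $\mathsf P_T$ on $\Theta^\beta$ such that
\begin{equation}\label{goal}
\lim_{a\to0}\limsup_{T\to\infty}\sup_{\widehat B}\int\PP_\vartheta\big(|\widehat B-B(x)|\le ar_T\big)\,\mathsf P_T(d\vartheta)=0 .
\end{equation}
On the support of each prior we shall have $S\asymp S_0$ on $[0,T]$ and $z_j(\vartheta)=z_j+O(1/T)$. This implies $x_T(\vartheta)=x_T+O(1)$ and $r_T^{(i)}(\vartheta)\asymp r^{(i)}_T(\vartheta_0)$. The theorem then follows by using, for each $T$, the prior of the largest term.

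By Theorem~\ref{thm:dom}, a sufficient condition for~\eqref{goal} is that, for every fixed $C$ and uniformly in $\widehat B$ and $a\le1$,
\begin{equation}\label{goal2}
\int\mathsf P_T(d\vartheta)\int_{\mathbb K_C}\Pi_{\Lambda_{\vartheta,w}}\big(|\widehat B-B(x)|\le ar_T\big)\,dw\lesssim\sqrt a+o(1).
\end{equation}

We describe the alternatives by their densities. If $f/f_0$ is uniformly close to $1$ and $f$ is close to $f_0$ in $\mathcal H^\beta_{\mathcal D}$, then $B=f/S$ is close to $B_0$ both uniformly and in $\mathcal H^\beta_{\mathcal D}$. This is why all the alternatives below lie in $\Theta^\beta$. The offspring law is $p^0$, except in Step 2.

\step{Step 1. The term $e^{-\lambda\beta T/(2\beta+1)}$, with $p$ and $\lambda$ given.} This is the classical bump argument, as in~\cite{HO}, arranged so that $\lambda$ does not change. Let $h=e^{-\lambda T/(2\beta+1)}$, and let $\phi$ be smooth with compact support and $\phi''(0)=1$. For $u$ uniform on a small interval $[0,u_0]$, put
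$$f_u(y)=f_0(y)+uh^\beta(\phi''-\lambda h\phi')\big((y-x)/h\big).$$
The perturbation is orthogonal to $1$ and to $e^{-\lambda y}$. So $f_u$ is a density with Malthus parameter $\lambda$, and $\partial_uB_u(x)\asymp h^\beta$.

By Wald's identity, the Kullback divergence of $\PP_u$ from $\PP_0$ on $\mathcal G_{N(T)}$ is $\E_uN(T)\int f_u\log(f_u/f_0)\lesssim e^{\lambda T}h^{2\beta+1}=1$. If the data were drawn from $\PP_0$ independently of $u$, the event in~\eqref{goal} would have probability $O(a)$. Two laws $P,Q$ with $\mathrm{KL}(P,Q)\le C$ satisfy $P(E)\le(C+\log2)/\log(1/Q(E))$. This proves~\eqref{goal}.

\step{Step 2. The term $1/T$, in Scheme 3.} Let $u$ be uniform on $[0,1]$ and $\theta=u/T$. Put
$$f_u(y)=e^{\theta y}f_0(y)/\widehat f_0(-\theta),\qquad m_u=m\widehat f_0(-\theta).$$
We obtain the mean $m_u$ by mixing $p^0$ with the Dirac mass at $\bar k$, with a weight $O(1/T)$. The roots become $z_j+\theta$, and therefore
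$$\Lambda_{\vartheta_u,w}=\Lambda_{\vartheta_0,w'},\qquad w'=e^uw/\widehat f_0(-\theta).$$
Moreover $B_u(y)=B_0(y)/\E_0[e^{\theta(\zeta-y)}|\zeta>y]$. So $B_u\to B_0$ uniformly and in $\mathcal H^\beta_{\mathcal D}$, and $-\partial_uB_u(x)\asymp1/T$.

In~\eqref{goal2} we change variables from $w$ to $w'$. The Jacobian has order $1$, and $w'$ lies in a fixed set $\mathbb K_{C'}$. The Poisson law no longer depends on $u$. For each value of the data, the set of $u$ with $|\widehat B-B_u(x)|\le a/T$ has measure $O(a)$. Fubini's theorem gives~\eqref{goal2}.

\step{Step 3. The term $\tau_T$, with $p$ given.} We only need the values of $T$ for which $\tau_T\ge e^{-\lambda\beta T/(2\beta+1)}$. We tilt $f_0$ again, but we now restore the total mass by thinning the tail. Let
$$\psi(y)=\tau_T^{-1}e^{-\lambda(T-y\wedge x_T)}.$$
By~\eqref{gammatau},
\begin{equation}\label{psi}
0\le\psi\le1,\qquad\int\psi f_0=\tau_T,\qquad\int\psi(y)^2e^{\lambda(T-y)}f_0(y)dy\le1 .
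\end{equation}
For $u$ uniform on a small interval $[0,u_0]$, put
$$f_u(y)=e^{\theta_uy}(1-u\psi(y))f_0(y),$$
where $\theta_u$ is determined by $\int f_u=1$. Then $0\le\theta_u\lesssim\tau_T$, which is exponentially small in $T$. Since $\psi$ is constant beyond $x_T$ and $B_0\ge\underline b$,
$$\partial_u\theta_u=\frac{\int e^{\theta_uy}\psi(y)f_0(y)dy}{\int yf_u(y)dy}\asymp\tau_T .$$
We have
$$\frac{B_u(y)}{B_0(y)}=\frac{1-u\psi(y)}{\E_0[e^{\theta_u(\zeta-y)}(1-u\psi(\zeta))\,|\,\zeta>y]}=1+O(u_0)+o(1)$$
uniformly in $y$. On bounded intervals, $\psi$ and its derivatives are $O(e^{-\lambda T}/\tau_T)=o(\tau_T)$. Hence $\vartheta_u\in\Theta^\beta$. Differentiating $B_u(x)=f_u(x)/(1-\int_0^xf_u)$ gives $\partial_uB_u(x)\asymp\tau_T$.

For $\re z\ge\lambda/2$, the Cauchy--Schwarz inequality and~\eqref{psi} give
$$|\widehat f_u(z+\theta_u)-\widehat f_0(z)|\le\int e^{-\lambda y/2}\psi(y)f_0(y)dy\le e^{-\lambda T/2}.$$
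The roots are simple, so $z_j(\vartheta_u)=z_j+\theta_u+O(e^{-\lambda T/2})$. Put $w_j'=w_je^{(z_j(\vartheta_u)-z_j)T}$. For $w\in\mathbb K_C$,
$$\Lambda_{\vartheta_u,w}(y)=\Lambda_{\vartheta_0,w'}(y)\,(1-u\psi(y))\,\big(1+O(ye^{-\lambda T/2})\big).$$
By~\eqref{psi} again, $\int(\Lambda_{\vartheta_u,w}-\Lambda_{\vartheta_0,w'})^2/\Lambda_{\vartheta_0,w'}\lesssim1$. The exponential of this integral is the second moment of the likelihood ratio of the two Poisson laws. Thus $\Pi_{\Lambda_{\vartheta_u,w}}(A)\lesssim\Pi_{\Lambda_{\vartheta_0,w'}}(A)^{1/2}$ for every $A$. Jensen's inequality and the argument of Step 2 give~\eqref{goal2}.

\step{Step 4. The term $e^{-\gamma T}$, with $p$ and $\lambda$ given: the prior.} If $d=1$, this term is smaller than that of Step 1. So let $d>1$, and put $r_T=e^{-\gamma T}$ and $\omega_j=\lambda-z_j$. Then $\gamma=\re\omega_2\le\re\omega_j<\lambda/2$ for $j\ge2$.

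Cancelling the oscillation to first order is not enough, because $r_T^2$ may be much larger than the noise level $e^{-\lambda T/2}$. We therefore spread the prior over a space that contains the higher harmonics as well. Fix an integer $k$ with $k\gamma(1-\kappa)>2\lambda$. Let $E$ be the space of real functions that vanish at $0$ and are complex linear combinations of
$$y^l\exp\Big(y\sum_{j\ge2}n_j\omega_j\Big),\qquad 0\le l\le k^2,\quad n_j\in\mathbb Z_+,\quad\sum_jn_j\le k .$$
This space has finite dimension and does not depend on $T$. We give it the norm
$$\|g\|_T=\sup_{0\le y\le\kappa T}e^{\gamma(T-y)}|g(y)| .$$
Let $\mathbb B$ be its unit ball, and let $dg$ be the Lebesgue measure on $E$ that gives mass $1$ to $\mathbb B$. We draw $g$ uniformly in $\mathbb B$ and set
$$f_g=\mathfrak c_g\,e^gf_0\ \text{ on }[0,\kappa T],\qquad f_g=\mathfrak c_g'\,f_0\ \text{ on }(\kappa T,\infty).$$
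The two constants are chosen as follows.

{\it Case {\rm(a)}: $\gamma<B_\infty$.} We take $\mathfrak c'_g=\mathfrak c_ge^{g(\kappa T)}$ and normalise $f_g$ to have mass $1$. Since $|g(y)|\le r_Te^{\gamma y}$ on $[0,\kappa T]$ and $\int e^{\gamma y}f_0<\infty$, we have $\mathfrak c_g=1+O(r_T)$.

{\it Case {\rm(b)}: $\gamma\ge B_\infty$.} We require both $\int f_g=1$ and $m\widehat f_g(\lambda)=1$. Put
$$t_g=(\mathfrak c_g'-1)S_0(\kappa T),\qquad P_1=\int_0^{\kappa T}(e^g-1)f_0,\qquad P_2=\int_0^{\kappa T}(e^{g}-1)e^{-\lambda\cdot}f_0 .$$
The two conditions form the linear system
$$(1+o(1))(\mathfrak c_g-1)+t_g=-P_1,\qquad(m^{-1}+o(1))(\mathfrak c_g-1)+O(e^{-\lambda\kappa T})t_g=-P_2 .$$
Here $P_2=O(r_T)$, and $|P_1|$ is both $O(r_Te^{\gamma\kappa T})$ and at most $e^{-B_\infty T+o(T)}$. Hence
\begin{equation}\label{caseb}
\mathfrak c_g=1-mP_2+o(r_T),\qquad t_g=o(S_0(\kappa T)),\qquad t_ge^{-\lambda\kappa T/2}=o(r_T).
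\end{equation}
Differentiating the system gives the same estimates for the derivatives in $g$.

In both cases $f_g/f_0\to1$ uniformly. On $\mathcal D$ the convergence also holds for all derivatives, because $E$ has finite dimension. So $\vartheta_g=(B_g,p^0)\in\Theta^\beta$. For $\re z\ge\lambda/2$, the derivative of $g\mapsto\widehat f_g(z)$ on $\mathbb B$ has operator norm $O(r_T)$. By the implicit function theorem, the same holds for the roots $z_j(g)$, including $\lambda_g=z_1(g)$. It also holds for $B_g(x)$. Finally, since $f_g/f_0\to1$ uniformly, the derivatives of $\lambda_g$ and $B_g(x)$ differ by $o(r_T)$ from their values at $g=0$.

\step{Step 5. The intensity in new coordinates.} For $w\in\mathbb K_C$ and $j\ge2$, put
$$v_j=\frac{w_j}{w_1}e^{(z_j(g)-\lambda_g+\re\omega_j)T},\qquad\Psi(y)=\log\Big(1+\sum_{j\ge2}v_je^{-T\re\omega_j}e^{\omega_jy}e^{(\lambda_g-z_j(g)-\omega_j)y}\Big),$$
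and let $v_1=w_1\mathfrak c_ge^{\Psi(0)}$. For fixed $g$, the map $w\mapsto v$ is injective on $\mathbb K_C$. Its Jacobian has order $1$, its image is bounded, and $v_1\asymp1$. On $[0,\kappa T]$,
$$\Lambda_{\vartheta_g,w}(y)=v_1f_0(y)\exp\big(\lambda_g(T-y)+g(y)+\Psi(y)-\Psi(0)\big).$$

Each term of the sum in $\Psi$ is $O(e^{-\gamma(T-y)})$, and the last exponent in it is $O(Tr_T)$. Replace the logarithm and this last exponential by their Taylor polynomials of degree $k$, and call the result $\Psi_k$. By the choice of $k$, we have $|\Psi-\Psi_k|\lesssim e^{-2\lambda T}$ on $[0,\kappa T]$. Furthermore,
$$\widetilde g=g+\Psi_k-\Psi_k(0)$$
belongs to $E$, and $\|\widetilde g\|_T\lesssim1$. The intensity $\Lambda_{\vartheta_g,w}$ is within $O(e^{-\lambda T})$ in $L^1$ of
\begin{equation}\label{reduced}
v_1f_0(y)\exp\big(\lambda_g(T-y)+\widetilde g(y)\big)\one_{\{y\le\kappa T\}} .
\end{equation}
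Replacing one intensity by the other changes the left-hand side of~\eqref{goal2} by $o(1)$. After this replacement, the law of everything the statistician receives depends only on $(v_1,\widetilde g,\lambda_g)$.

\step{Step 6. These coordinates do not determine $B_g(x)$.} Fix the $v_j$ with $j\ne2,3$, and recall that $v_3=\bar v_2$. On the product of $\mathbb B$ with a bounded disc, consider
$$\Phi(g,v_2)=\Big(\widetilde g,\ \frac{\lambda_g-\lambda}{r_T},\ \frac{B_g(x)-B_0(x)}{r_T}\Big)\in E\times\R^2 .$$
Its range is bounded. The function $\Psi_k$ depends on $g$ only through the roots, so its derivative in $g$ has norm $O(Tr_T)$. Put
$$g_v(y)=2r_T\re\big(v(e^{\omega y}-1)\big),\qquad v\in\mathbb C .$$
Uniformly on the domain, the derivative of $\Phi$ is within $o(1)$ of the linear map
\begin{equation}\label{linear}
(\dot g,\dot v)\longmapsto\big(\dot g+g_{\dot v},\ \ell_1(\dot g),\ \ell_2(\dot g)\big),
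\end{equation}
where $\ell_1$ and $\ell_2$ are the derivatives of $\lambda_g/r_T$ and $B_g(x)/r_T$ at $g=0$. These forms are bounded uniformly in $T$, and $\|g_v\|_T\lesssim|v|$. So~\eqref{linear} has a uniformly bounded inverse as soon as $v\mapsto(\ell_1(g_v),\ell_2(g_v))$ has one.

In Case (a), let $\dot g^\star=\dot g(\cdot\wedge\kappa T)$. Differentiating the definitions gives
$$r_T\ell_1(\dot g)=\frac{\int\dot g^\star(y)(me^{-\lambda y}-1)f_0(y)dy}{-m\widehat f_0'(\lambda)},\qquad r_T\ell_2(\dot g)=B_0(x)\big(\dot g(x)-\E_0[\dot g^\star(\zeta)|\zeta>x]\big).$$
Since $z_2$ is a root, we have
\begin{equation}\label{orth}
\int_0^\infty(e^{\omega y}-1)e^{-\lambda y}f_0(y)dy=\widehat f_0(z_2)-\widehat f_0(\lambda)=0 .
\end{equation}
Integrating by parts, we find
$$\ell_1(g_v)\to\frac{2\re(v\omega J(\infty))}{m\widehat f_0'(\lambda)},\qquad\ell_2(g_v)\to\frac{2B_0(x)}{S_0(x)}\re\big(v\omega(J(x)-J(\infty))\big).$$
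The two limits are linearly independent forms in $v$, because $x$ is not exceptional.

In Case (b), $\lambda_g$ is constant, and we drop the second coordinate of $\Phi$. By~\eqref{caseb} and~\eqref{orth}, the derivative of $\mathfrak c_g$ in the direction $g_v$ is $o(r_T|v|)$. From $B_g(x)=f_g(x)/(1-\int_0^xf_g)$ we get
$$\ell_2(g_v)\to\frac{2B_0(x)}{S_0(x)}\re(v\omega J(x)).$$
Here $J(x)\ne0$. We let $v_2$ vary along a line parallel to $\overline{\omega J(x)}$, and we fix its other real coordinate together with the remaining $v_j$. The corresponding linear map into $E\times\R$ again has a uniformly bounded inverse.

In both cases the domain is convex, so $\Phi$ is injective for large $T$. Its Jacobian is bounded below, because the dimension is fixed and the inverse of its derivative has bounded norm. We may thus use the coordinates of $\Phi$ as integration variables in~\eqref{goal2}, at the cost of a constant factor. All the variables range over sets of bounded measure.

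The intensity~\eqref{reduced} and the value $\lambda_g$ given to the statistician do not depend on the last coordinate $t=(B_g(x)-B_0(x))/r_T$. For fixed data and fixed values of the other variables, the event $|\widehat B-B_g(x)|\le ar_T$ confines $t$ to an interval of length $2a$. Integrating first in $t$ shows that the left-hand side of~\eqref{goal2} is $O(a)+o(1)$. This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}
(i) If $B_0=b$, then $\widehat f(z)=b/(b+z)$, and the only root is $\lambda=(m-1)b$. We have $x_T=\lambda T/(mb)$ and
$$\tau_T^2=e^{-\lambda T}\int_0^{x_T}be^{(m-2)by}dy+e^{-2\lambda T/m}.$$
This has order $e^{-2\lambda T/m}$ if $m>2$, and order $Te^{-\lambda T}$ if $m=2$. The assertion follows.

(ii) The function $B^{[k]}$ is smooth and increases from $0$ to $1$. Consider first $b=0$. Then $\widehat f(z)=(1+z)^{-k}$. With $\varrho=2^{1/k}$, the roots are $\varrho e^{2\mathrm i\pi j/k}-1$, and they are simple. A root with real part $\lambda/2$ would give $2\cos(2\pi j/k)-1=2^{-1/k}$. This is impossible, since the left side is an algebraic integer and the right side is not.

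We have $\lambda=\varrho-1$ and $\lambda-\re z_2=\varrho(1-\cos(2\pi/k))$, which is less than $\lambda/2$ for $k\ge58$. Finally,
$$|1+z_2-\lambda|^2=1+2\varrho(\varrho-1)(1-\cos(2\pi/k))>1,$$
so $\widehat f(z_2-\lambda)\ne1$.

As $b\to0$, the Laplace transform associated with $b+B^{[k]}$ converges to $(1+z)^{-k}$ uniformly on $\re z\ge-1/2$, by dominated convergence. By Rouch\'e's theorem, all these properties persist for small $b>0$, and the roots converge.\qed

\section{\textsc{Appendix}}

\subsection{Proof of Lemma~\ref{lem:mom}}
Let $U(t)=\E N(t)$, with $U(t)=0$ for $t<0$. For $\re z>\lambda$, the Laplace transform of $U-1$ on $[0,\infty)$ is $m\widehat f(z)/(z(1-m\widehat f(z)))$. By the Cauchy--Schwarz inequality and Plancherel's theorem, it is integrable on vertical lines with $\re z>\lambda$, and its integral on $\re z=\lambda/2-\sigma$ is bounded uniformly on $\Theta$. We move the inversion contour to this line and collect the residues $c_je^{z_jt}$. For $r(t)=U(t)-\sum_jc_je^{z_jt}$, this gives
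$$|r(t)|\lesssim e^{\lambda t/2-\sigma|t|}$$
when $t\ge0$. The same bound holds for $t<0$, because $\re z_j\ge\lambda/2+\sigma$. The right-hand side is increasing in $t$.

By~\eqref{branch},
$$\E[N(t)-\mathcal N_W(t)\,|\,\mathcal G_i]=\#\{j\le i:b_j\le t\}+\sum_{u\in\mathcal Q_i}r(t-b_u).$$
This martingale starts at $r(t)$. Its $i$th increment is
$$\one_{\{b_i\le t\}}+\nu_ir(t-b_i-\zeta_i)-r(t-b_i)=O\big(e^{\lambda(t-b_i)/2-\sigma|t-b_i|}\big).$$
For $q=2$ or $4$, \eqref{burk} gives
$$\|N(t)-\mathcal N_W(t)\|_q^2\lesssim\sum_{k\ge0}\|N(k+1)\|_{q/2}\,e^{\lambda(t-k)-2\sigma|t-k|}.$$
With $q=2$ the right-hand side is $O(e^{\lambda t})$. Hence $\|N(t)\|_2\lesssim e^{\lambda t}$, and the right-hand side is also $O(e^{\lambda t})$ with $q=4$. In the same way, $\|W\|_4^2\lesssim\sum_k\|N(k+1)\|_2e^{-(\lambda+2\sigma)k}\lesssim1$. This proves the first two bounds.

Given the history of the population up to time $t$, the increment $N(t+\ell)-N(t)$ is a sum of at most $N(t)$ independent nonnegative variables. Each is dominated by the number of births during a time $\ell$ in a Markov branching process with rate $\overline b$ and $\bar k$ children. The first four moments of this number are $O(\ell)$. So the conditional fourth moment of the increment is $O((\ell N(t))^4+\ell N(t))$, and the last bound follows.\qed

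\subsection{Proof of Lemma~\ref{lem:fourier}}
Let $\varphi(\xi)=\E e^{\mathrm i\langle\xi,W\rangle}$. By~\eqref{branch},
$$\varphi(\xi)=\sum_kp_k\int_0^\infty\varphi(D_t^*\xi)^kf(t)dt .$$
Suppose that $|\varphi(\xi)|=1$, and take $k$ with $p_k>0$. Then $\varphi(D_t^*\xi)^k=\varphi(\xi)$ for all $t\ge0$. The continuous function $t\mapsto\varphi(D_t^*\xi)$ takes finitely many values and tends to $1$, so it equals $1$. Hence, almost surely, $\langle\xi,D_tW\rangle\in2\pi\mathbb Z$ for all $t$. This function of $t$ is continuous and tends to $0$, so it vanishes. Taking expectations gives $\sum_j\bar\xi_jc_je^{-z_jt}=0$ for all $t$, and thus $\xi=0$.

The law of $W$ is continuous in $\vartheta$. For small $\varepsilon_0$ there is therefore $\varrho<1$ such that $|\varphi(\xi)|\le\varrho$ whenever $e^{-\lambda}\le|\xi|\le1$ and $\vartheta\in\Theta$.

Let $|\xi|\ge1$, and choose $t$ with $|D_t^*\xi|=1$. Then $e^{\lambda t}\ge|\xi|$. In~\eqref{branch} at the stopping time $N(t)$, each member of $\mathcal Q_{N(t)}$ born in $(t,t+1]$ contributes a factor of modulus at most $\varrho$. The particles alive at time $t$ divide before $t+1$ independently, each with probability at least $1-e^{-\underline b}$. Their number dominates a Yule process with rate $\underline b$, whose value at time $t$ is geometric with parameter $e^{-\underline bt}$. With $\varrho_1=1-(1-e^{-\underline b})(1-\varrho)<1$, we obtain
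$$|\varphi(\xi)|\le\min\big\{\varrho_1,\ (1-\varrho_1)^{-1}|\xi|^{-\underline b/\lambda}\big\}.$$
For $|\xi|\le1$, iterating the inequality $1-|\varphi(2\xi)|^2\le4(1-|\varphi(\xi)|^2)$ gives $1-|\varphi(\xi)|^2\ge(1-\varrho_1^2)|\xi|^2/4$. These two bounds imply the lemma for small $a_0$.\qed

\subsection{Proof of Lemma~\ref{lem:good}}
We have $W_1\ge0$ and $\|W\|_2\lesssim1$. Esseen's concentration inequality and Lemma~\ref{lem:fourier} give
$$\PP(W_1\le t)\lesssim t\int_{-1/t}^{1/t}(1+s^2)^{-a_0}ds,$$
which tends to $0$ with $t$. So $W\in\mathbb K_C$ with probability close to $1$ when $C$ is large.

The bounds $\|e^{-\lambda k}N(k)-W_1\|_2\lesssim e^{-\gamma k}$ are summable over the integers $k$, and $N$ is non-decreasing with $N(0)=1$. With probability close to $1$, we thus have $e^{\lambda t}/C'\le N(t)\le C'e^{\lambda t}$ for all $t\ge0$. Since $N(b_i-)<i\le N(b_i)$, this proves (i).

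At least half of the particles born by time $t$ are alive at that time. Given the history up to time $t$, the increment $N(t+\ell)-N(t)$ therefore dominates a binomial variable with parameters $\lceil N(t)/2\rceil$ and $1-e^{-\underline b\ell}$. By Chernoff's bound there is $c>0$ such that, for $\ell\le1$,
$$\PP\big(N(t+\ell)-N(t)\le c\ell e^{\lambda t},\ N(t)\ge e^{\lambda t}/C'\big)\le\exp(-c\ell e^{\lambda t}).$$
Each interval in (ii) contains a dyadic interval of at least a quarter of its length. There are $O(Te^{\lambda T})$ such dyadic intervals, and each has $\ell e^{\lambda t}\gtrsim e^{\lambda(1-\kappa)T/4}$. A union bound proves (ii).\qed

\end{document}
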